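# On the information needed to find minimal cost-reliability ratio spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Hsu speed up the search for a minimal cost-reliability ratio spanning tree by reusing information between parameter values. We prove limits on such reuse. Suppose that a graph with $p$ vertices, $q$ edges and $O(\log p)$-bit data is divided between two parties. To find a tree within a factor $1+\varepsilon$ of the optimum, a randomized algorithm must exchange $\Omega(\min\{q,\ p+p^{3/4}\varepsilon^{-1/2}\})$ bits. A deterministic or one-way algorithm must exchange $\Omega(\min\{q,\ p\varepsilon^{-1/2}\})$ bits. Both bounds are unconditional and are attained up to polylogarithmic factors. Under the Orthogonal Vectors hypothesis, maintaining the optimal ratio takes nearly linear time per edge update, even after polynomial preprocessing.

*Keywords:* Combinatorial algorithms; Communication complexity; Lower bounds; Spanning trees

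## 1. Introduction and notation

The minimal cost-reliability ratio spanning tree (MCRRST) problem is due to Chandrasekaran, Aneja and Nair [4]. Hassin and Tamir [12] gave a strongly polynomial algorithm that runs through the values of one parameter. Chang and Hsu [5] lowered its running time from $O(q^4)$ to $O(q^3)$ by passing information from each value to the next. Parametric spanning tree algorithms have since reached $O(pq\log p)$ operations when logarithms are available [9]; see [8] for later work.

We ask how far the reuse of information can be taken. For ordinary minimum spanning trees it goes very far: any part of the graph can be summarized by a forest, and an edge update takes polylogarithmic amortized time [13]. We show that both properties fail for the MCRRST problem, the second under a standard hypothesis, and we find the loss at every accuracy. Our bounds concern communication, memory and update time. We claim no new bound on the time to solve one instance held in memory.

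Let $G$ be a simple connected graph with $p$ vertices and at most $q$ edges, where $p-1\le q\le\binom p2$. Each edge $e$ has an integer cost $a_e\in[0,p^6]$ and a reliability $b_e\in(0,1]$ that is a multiple of $p^{-6}$. For a spanning tree $T$, put
$$c(T)=\sum_{e\in T}a_e,\qquad r(T)=\prod_{e\in T}b_e,\qquad w(T)=c(T)/r(T).$$
Let $w^*$ be the least ratio. For $0<\varepsilon\le1$, call $T$ *$\varepsilon$-optimal* if $w(T)\le(1+\varepsilon)w^*$. We assume that $p$ is large. The notation $\tilde O$ hides powers of $\log p$, and $\log$ has base 2.

Two parties, Alice and Bob, know the vertex set. Each edge, with its data, is given to one of them. They exchange messages, and Bob must list the edges of an $\varepsilon$-optimal tree. Only the bits exchanged are counted. A randomized protocol has shared random bits and must succeed with probability at least $2/3$. In a one-way protocol only Alice speaks. See [15] for the standard facts about this model.

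**Theorem 1.** *Finding an $\varepsilon$-optimal tree requires*

1. *$\Omega(\min\{q,\ p+p^{3/4}\varepsilon^{-1/2}\})$ bits for randomized protocols with any number of messages;*
2. *$\Omega(\min\{q,\ p\varepsilon^{-1/2}\})$ bits for deterministic protocols, and also for randomized one-way protocols.*

*In each case a protocol of the same kind attains the bound up to a factor $(\log p)^{O(1)}$.*

Thus accuracy $p^{-1/2}$ costs about as much as one minimum spanning tree, while accuracy $p^{3/2}/q^2$ costs about as much as sending the whole graph.

An algorithm that reads the edges in passes and then outputs a tree gives a protocol, in which the parties hand its memory back and forth. This yields the following corollary.

**Corollary 1.** *An algorithm that solves the MCRRST problem exactly in $P$ passes needs $\Omega(q/P)$ bits of memory. One that finds an $\varepsilon$-optimal tree in one pass needs $\Omega(\min\{q,\ p\varepsilon^{-1/2}\})$ bits.*

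The Orthogonal Vectors problem asks whether two given sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each set. The *Orthogonal Vectors hypothesis* says that this cannot be decided in time $N^{2-\gamma}d^{O(1)}$ for any $\gamma>0$. It follows from the Strong Exponential Time Hypothesis [18].

**Theorem 2.** *Assume the Orthogonal Vectors hypothesis and let $\gamma>0$. No algorithm with polynomial preprocessing time maintains $w^*$ under edge insertions and deletions in amortized time $O(q^{1-\gamma})$. Nor does one maintain $w^*$ within a factor $1+\varepsilon$, for $\varepsilon$ given in the input, in amortized time $\varepsilon^{-1/2+\gamma}p^{o(1)}$.*

## 2. Previous work

We first recall the reduction to linear weights. Katoh [14] used a parametric reduction to approximate cost-reliability ratios. The spacing $\sqrt\varepsilon$ below is classical in the approximation of convex functions [16].

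For $\mu>0$, let $f_\mu(e)=\mu a_e-\ln b_e$. Let $T_\mu$ be a minimum spanning tree for these weights, and put
$$F(\mu)=f_\mu(T_\mu),\qquad \Phi(\mu)=F(\mu)-\ln\mu-1.$$
The cost of a minimum tree cannot increase with $\mu$. Both parties can learn $T_\mu$ and its data with $O(p\log p)$ bits, by exchanging their own minimum spanning forests. In the same way they can find a tree of cost zero if there is one. So we may assume that $1\le c(T)\le p^7$ for all $T$.

Since $\ln x\le x-1$, we have
$$\ln w(T_\mu)\le\Phi(\mu).\tag{1}$$
Let $T^*$ be optimal and let $\mu^*=1/c(T^*)$. Then $f_{\mu^*}(T^*)-\ln\mu^*-1=\ln w^*$. By (1), $T^*$ is therefore a minimum tree for $f_{\mu^*}$.

The *grid* consists of the numbers $p^{-7}(1+\sqrt\varepsilon)^k$, $k\ge0$, up to the first that exceeds 1. It has $O(\varepsilon^{-1/2}\log p)$ points. Let $\mu^\circ$ be the first grid point with $\mu^\circ\ge\mu^*$, and let $x=\mu^\circ/\mu^*$. Comparing with $T^*$ gives
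$$\Phi(\mu^\circ)\le\ln w^*+x-1-\ln x\le\ln w^*+\varepsilon/2.\tag{2}$$

Hence it is enough for Alice to send her forest for every grid point. She may instead send all her edges. This proves the upper bound in Theorem 1(2). The same forests can be kept during one pass, or under edge updates by [13], with rounded logarithms. So the one-pass bound and the exponent $1/2$ in Theorem 2 cannot be raised.

The closest lower bounds we know concern a single linear weight, for example those of [7]. For a single weight, $O(p\log p)$ bits always suffice. We know of no earlier bounds for the ratio problem in these models beyond those inherited from the linear problem and the grid method.

We use one theorem of Sherstov [17], from his proof of the gap Hamming distance bound of Chakrabarti and Regev [3].

**Theorem 3** [17]**.** *There is a constant $\delta\in(0,1)$ such that the following holds for all large $d$. If $A,B\subseteq\{-1,1\}^d$ and $|A||B|\ge2^{(2-\delta)d}$, then at least $\delta|A||B|$ pairs $(x,y)\in A\times B$ satisfy $|\langle x,y\rangle|\ge\delta\sqrt d$.*

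Several other tools are borrowed. The conditioning in Lemma 2 comes from direct sum arguments [2], and general composition results of that kind appear in [11]. Truncated component searches were used to estimate spanning tree weights in [6]. The telescoping estimate in Lemma 5 is multilevel sampling [10]. The reduction for Theorem 2 follows the pattern of [1].

## 3. Our example

The graph $H(m,n)$ contains a path whose edges have cost 0 and reliability 1. Among the vertices of the path are $u_1,u_1',\dots,u_m,u_m'$. There are $n$ further vertices, called *terminals*, and each is joined to every $u_j$ and $u_j'$.

The two edges from a terminal to $u_j$ and $u_j'$ have *level* $j$ and cost $m+j$. Put $\eta=1/(32m^2)$. Each edge of level $j$ is either *strong* or *weak*, with reliability
$$\Big(\frac{m+j}{2m}\Big)^{1/n}\qquad\text{or}\qquad\Big(\frac{m+j}{2m}\Big)^{1/n}e^{-\eta/n},$$
respectively. Let $n_j$ be the number of terminals at which both edges of level $j$ are weak.

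A *standard* tree consists of the path and one edge at each terminal. Any spanning tree can be made standard by restoring the path and keeping an arbitrary one of its edges at each terminal. This does not increase the ratio.

**Lemma 1.** *Let $T$ be a standard tree. Choose $j$ so that $m+j$ is an integer nearest to the mean cost of its terminal edges. Let $\phi$ be the fraction of these edges whose level is not $j$, and let $\psi$ be the fraction that are weak. Then*
$$\ln w(T)\ge\ln(2mn)+\eta(\phi+\psi)\ge\ln(2mn)+\eta n_j/n.$$
*Moreover, $\ln w^*=\ln(2mn)+(\eta/n)\min_j n_j$.*

*Proof.* Let the terminal edges have costs $a_1,\dots,a_n$, with mean $\bar a$. Then
$$\ln w(T)=\ln(2mn)+\eta\psi+\frac1n\sum_{i=1}^n\Big(\frac{a_i}{\bar a}-1-\ln\frac{a_i}{\bar a}\Big).$$
By Taylor's theorem, the $i$th summand is at least
$$\frac{(a_i-\bar a)^2}{2\max\{a_i,\bar a\}^2}\ge\frac{(a_i-\bar a)^2}{8m^2}.$$
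If the edge is not of level $j$, then $|a_i-\bar a|\ge1/2$, so the summand is at least $\eta$. This proves the first inequality.

Each terminal counted by $n_j$ contributes to $\phi$ or to $\psi$, which proves the second. Finally, take a best edge of level $j$ at every terminal. The sum then vanishes and $\psi=n_j/n$. ∎

To obtain a legal input on $p$ vertices, round the reliabilities down to multiples of $p^{-6}$. They all exceed $1/3$, so each $\ln w(T)$ changes by $O(p^{-5})$.

## 4. The lower bounds

Call a pair $x,y\in\{-1,1\}^d$ *balanced* if $|\langle x,y\rangle|\le\delta\sqrt d/2$, and *biased* if $|\langle x,y\rangle|\ge\delta\sqrt d$. By symmetry and the central limit theorem, there is a constant $\kappa>0$ such that, for large $d$, every vector has at least $\kappa2^d$ balanced partners.

**Lemma 2.** *Let $d$ be large and $s\le d$. Alice holds $x_1,\dots,x_s$ and Bob holds $y_1,\dots,y_s$. Either all pairs $(x_j,y_j)$ are balanced, or one is biased and the rest are balanced. A randomized protocol needs $\Omega(sd)$ bits to tell which.*

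*Proof.* In Experiment 0, choose independent uniform balanced pairs and an independent uniform index $j$. Experiment 1 is the same, except that the $j$th pair is a uniform biased pair.

Repeat the protocol a constant number of times and fix its random bits. We obtain a deterministic protocol whose error is at most $\kappa\delta/10$ in each experiment. Let $\Pi$ be its transcript, and suppose that its length $k$ is at most $\delta sd/10$.

Put $Z=(j,x_{<j},y_{>j})$. Given $Z$, the three variables $x_{>j}$, $y_{<j}$ and $(x_j,y_j)$ are independent. The law of $Z$ and the conditional laws of the first two are the same in both experiments. The inputs with a given transcript form a rectangle. So for given values of $Z$ and $\Pi$,
$$\Pr[\Pi\mid Z,\ x_j=x,\ y_j=y]=\alpha(x)\beta(y),$$
where the nonzero values of $\alpha$ and $\beta$ lie in $[2^{-sd},1]$. Let
$$\Gamma=\big(Z,\ \Pi,\ \lfloor\log\alpha(x_j)\rfloor,\ \lfloor\log\beta(y_j)\rfloor\big).$$
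A value of $\Gamma$ determines sets $A=\{x:\alpha_0\le\alpha(x)<2\alpha_0\}$ and $B=\{y:\beta_0\le\beta(y)<2\beta_0\}$, which contain $x_j$ and $y_j$.

Write $X$ and $Y$ for the two whole inputs, and $\mathsf H$ for entropy. In Experiment 0,
$$\begin{aligned}\mathsf H(x_j,y_j\mid Z,\Pi)&\ge\mathsf H(y_j\mid j,\Pi,X,y_{>j})+\mathsf H(x_j\mid j,\Pi,Y,x_{<j})\\&=\frac{\mathsf H(Y\mid X,\Pi)+\mathsf H(X\mid Y,\Pi)}s\\&\ge2d+2\log\kappa-2k/s.\end{aligned}$$
The last two entries of $\Gamma$ take at most $sd+1$ values each. Hence
$$\mathbb E\log(|A||B|)\ge\mathsf H(x_j,y_j\mid\Gamma)\ge2d-2k/s-O(\log d)\ge2d-\delta d/4.$$
By Markov's inequality, $|A||B|\ge2^{(2-\delta)d}$ with probability at least $3/4$. For each value of $\Gamma$ with this property, Theorem 3 gives
$$\Pr\nolimits_1[\Gamma]\ge\Pr[Z]\,\alpha_0\beta_0\frac{\delta|A||B|}{4^d},\qquad\text{whereas}\qquad\Pr\nolimits_0[\Gamma]\le\Pr[Z]\,4\alpha_0\beta_0\frac{|A||B|}{\kappa4^d}.$$
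Sum over those values of $\Gamma$ whose answer is "all balanced". The error in Experiment 1 is then at least $(\kappa\delta/4)(3/4-\kappa\delta/10)>\kappa\delta/10$, a contradiction. ∎

*Proof of the lower bounds in Theorem 1.* Alice may hold the whole graph, and it may be any of the $p^{p-2}$ trees. So every protocol needs $\Omega(p)$ bits. We may assume $\varepsilon\ge p^{-3}$, since at that value both minima already equal $q$.

We use $H(m,n)$ with $n=2d$ and $d=\lfloor p/4\rfloor$, and we lengthen its path to get $p$ vertices. It has at most $q$ edges provided that
$$m\le\min\{p/4,\ q/p-1\}.\tag{3}$$
In each case below, $m$ is the largest even integer that satisfies (3) and one further bound, and $\theta$ is a small positive constant. It suffices to prove a lower bound of $\Omega(mp)$. If $m$ is below a large constant, the bound $\Omega(p)$ already proves the claim.

Bob makes his tree standard and finds the level $j$ of Lemma 1, which depends only on the known costs. Allowing for rounding, a successful run gives
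$$n_j\le\min_i n_i+2\varepsilon n/\eta=\min_i n_i+128m^2\varepsilon d.\tag{4}$$

In the first two cases, Alice holds the terminal edges at the $u_j$ and Bob holds all other edges. Let $S_j$ and $S_j'$ be the sets of terminals with a weak edge to $u_j$ and to $u_j'$, respectively. Then $n_j=|S_j\cap S_j'|$, and the parties can compute the left side of (4) with $O(p)$ further bits. Name the terminals $(i,\pm1)$ for $1\le i\le d$. For $x\in\{-1,1\}^d$, put $S(x)=\{(i,x(i)):1\le i\le d\}$. Then
$$|S(x)\cap S(y)|=(d+\langle x,y\rangle)/2.$$

*Randomized protocols.* Require $m\le\theta p^{-1/4}\varepsilon^{-1/2}$. Given an instance of Lemma 2 with $s=m/2$, put
$$S_{2j-1}=S_{2j}=S(x_j),\qquad S'_{2j-1}=S(y_j),\qquad S'_{2j}=S(-y_j).$$
Then $\min_i n_i=(d-\max_j|\langle x_j,y_j\rangle|)/2$. Its values in the two cases differ by at least $\delta\sqrt d/4$, which exceeds the error in (4). Lemma 2 gives $\Omega(mp)$ bits.

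*Deterministic protocols.* Require $m\le\theta\varepsilon^{-1/2}$. Take a code $C\subseteq\{-1,1\}^d$ with $2^{\Omega(d)}$ words and minimum distance at least $d/4$. For $x_j,y_j\in C$, put $S_j=S(x_j)$ and $S_j'=S(-y_j)$. Then $n_j$ is the distance between $x_j$ and $y_j$.

By (4), the parties can decide whether $x_j\ne y_j$ for every $j$. The matrix of this function is the $m$th tensor power of the $|C|\times|C|$ matrix with zeros on the diagonal and ones elsewhere. It has rank $|C|^m$, so the rank bound [15] gives $\Omega(mp)$ bits.

*One-way protocols.* Again require $m\le\theta\varepsilon^{-1/2}$. Now Alice holds all edges at $d$ of the terminals, and Bob holds the rest. For each of her terminals and each level, an independent random bit decides which one of the two edges is strong. Bob picks a random level $j$. He makes his edges of that level strong and his other terminal edges weak.

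Here $\min_i n_i=0$, so a successful run has $\phi+\psi\le2\varepsilon/\eta\le1/100$. The level in Lemma 1 must be $j$, for otherwise all of Bob's terminals would contribute to $\phi+\psi$. Hence the tree uses the strong edge of level $j$ at 98% or more of Alice's terminals.

Bob therefore guesses a uniformly chosen one of her $md$ bits with probability above $0.65$. By Fano's inequality and the independence of these bits, her message has length $\Omega(md)$. ∎

*Proof of Theorem 2.* Let $x_1,\dots,x_m\in\{0,1\}^d$. Take the data of $H(m,d)$, but use $2d$ terminals $v_i,v_i'$ and one extra path vertex $u$. The edges of level $j$ at $v_i$ are weak exactly when $x_j(i)=1$. All edges at $v_i'$ are strong. This graph has $O(md)$ edges.

Given $y\in\{0,1\}^d$, insert for each $i$ an edge of cost 0 and reliability 1. It joins $u$ to $v_i'$ if $y(i)=1$, and to $v_i$ otherwise. Some optimal tree uses the path and all these edges, and the remaining terminals form a copy of $H(m,d)$. By Lemma 1, up to rounding,
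$$\ln w^*=\ln(2md)+(\eta/d)\min_j\langle x_j,y\rangle.$$
So accuracy $\varepsilon=\eta/(4d)$ tells whether $y$ is orthogonal to some $x_j$. We then delete the inserted edges. With either update time in the theorem, each $y$ takes amortized time $m^{1-\gamma}d^{O(1)}$.

Suppose that preprocessing takes time $(md)^K$, where $K\ge2$. Split the first set of an Orthogonal Vectors instance into groups of size $m=\lceil N^{1/K}\rceil$, and test every $y$ against every group. The total time is $(N^{2-1/K}+N^{2-\gamma/K})d^{O(1)}$, contrary to the hypothesis. ∎

## 5. Our algorithm

It remains to attain the bound in Theorem 1(1) on every graph. If $\varepsilon<p^{-3}$, Alice sends all her edges, so assume $\varepsilon\ge p^{-3}$. We show that the trees at two grid points, with $\tilde O(p)$ further bits, give accurate values of $F$ at all grid points between them.

Fix grid points $\lambda<\nu$, and suppose that both parties know $T_\lambda$ and $T_\nu$. Put
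$$M=f_\nu(T_\lambda)-F(\nu).$$
List the edges of $T_\lambda$ as $e_1,\dots,e_{p-1}$ in order of nonincreasing *cost*, and let $P_i=\{e_1,\dots,e_{i-1}\}$. Let $G(\mu,\tau)$ be the spanning subgraph of edges with $f_\mu(e)\le\tau$. Let $\ell_i(\mu)$ be the least $\tau$ for which $G(\mu,\tau)\cup P_i$ connects the ends of $e_i$. Define
$$D_i(\mu)=f_\mu(e_i)-\ell_i(\mu)\ge0.$$

**Lemma 3.** *We have $\sum_iD_i(\mu)=f_\mu(T_\lambda)-F(\mu)$. Each $D_i$ is nondecreasing for $\mu\ge\lambda$.*

*Proof.* Add $e_1,e_2,\dots$ in turn to $G(\mu,\tau)$. The final graph is connected, and $e_i$ merges two components exactly when $\ell_i(\mu)>\tau$. So the number of such $i$ is one less than the number of components of $G(\mu,\tau)$. This is also the number of edges of $T_\mu$ heavier than $\tau$. Integrating over $\tau\ge0$ gives $\sum_i\ell_i(\mu)=F(\mu)$, which is the first claim.

Now let $\lambda\le\mu<\mu'$ and $\tau=\ell_i(\mu)$. Take a path between the ends of $e_i$ in $G(\mu,\tau)\cup P_i$. Suppose that it has an edge $e\notin P_i$ with $a_e>a_{e_i}$. Then $e\notin T_\lambda$.

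Every edge $g$ on the path of $T_\lambda$ between the ends of $e$ satisfies $f_\lambda(g)\le f_\lambda(e)$. If $g\notin P_i$, then also $a_g\le a_{e_i}<a_e$, and hence $f_\mu(g)\le f_\mu(e)\le\tau$. We may therefore replace $e$ by this path.

After all such replacements, the ends of $e_i$ are connected by $P_i$ together with edges of $G(\mu,\tau)$ of cost at most $a_{e_i}$. Thus $\ell_i(\mu')\le\ell_i(\mu)+(\mu'-\mu)a_{e_i}$, which says that $D_i(\mu')\ge D_i(\mu)$. ∎

Both parties can compute every $D_i(\nu)$, because $G(\nu,\tau)$ and $T_\nu\cap G(\nu,\tau)$ have the same components. If $M=0$, Lemma 3 gives $F(\mu)=f_\mu(T_\lambda)$ on $[\lambda,\nu]$. Assume then that $M>0$.

A *sample* is a uniform point of the set $\{(i,z):0<z<D_i(\nu)\}$, whose total length is $M$. It is *open* at $\mu\in[\lambda,\nu]$ if $D_i(\mu)<z$. Equivalently, the ends of $e_i$ are disconnected in $G(\mu,\tau)\cup P_i$, where $\tau=f_\mu(e_i)-z$. By Lemma 3,
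$$F(\mu)=f_\mu(T_\lambda)-M+M\Pr[\text{the sample is open at }\mu].\tag{5}$$
Also, a sample that is open at $\mu$ is open on all of $[\lambda,\mu]$.

Deciding whether a sample is open may be expensive, so we give the test a budget $t$.

**Algorithm 1** (test of a sample $(i,z)$ at $\mu$ with budget $t$)

*Step 1.* Set $\tau=f_\mu(e_i)-z$. Call the components of the spanning forest $P_i\cup(T_\lambda\cap G(\mu,\tau))$ *blocks*. Both parties know them.

*Step 2.* For each end of $e_i$, grow a set, starting from the block of that end. While some party has an edge of $G(\mu,\tau)$ that leaves the set, that party names its outer end, and the block of this vertex is added. Make at most $t-1$ additions.

*Step 3.* Accept if one of the two sets contains only one end of $e_i$ and no edge of $G(\mu,\tau)$ leaves it. Otherwise reject.

Algorithm 1 uses $O(t\log p)$ bits. It accepts only open samples, and for $t\ge p$ it accepts all of them.

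**Lemma 4.** *For fixed $\mu\in[\lambda,\nu]$, the probability that a sample is open but rejected is at most $(\log p)/t$.*

*Proof.* Fix $\tau$. If a component of $G(\mu,\tau)$ contains $k$ components of $T_\lambda\cap G(\mu,\tau)$, place $k-1$ tokens on it. Let $W(\tau)<p$ be the total number of tokens. This is the number of edges heavier than $\tau$ in $T_\lambda$, minus the corresponding number in $T_\mu$. Hence
$$\int W(\tau)\,d\tau=f_\mu(T_\lambda)-F(\mu)\le M.$$

Consider a component of $G(\mu,\tau)\cup P_i$ that unites $j$ components of $G(\mu,\tau)$ and holds $\omega$ tokens. It contains $\omega+j$ components of $T_\lambda\cap G(\mu,\tau)$. The edges of $P_i$ make at least $j-1$ merges among these, so it contains at most $\omega+1$ blocks.

Add $e_1,e_2,\dots$ in turn to $G(\mu,\tau)$. If $e_i$ merges two components, let $s_i(\tau)$ be the smaller of their token counts. Otherwise let $s_i(\tau)=0$. An open sample can be rejected only if $s_i(\tau)\ge t$.

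Whenever a token lies on the smaller side of a merge, the count of its component at least doubles. So $\sum_is_i(\tau)\le W(\tau)\log p$. For each $i$, the map $z\mapsto\tau$ preserves length. The probability in question is therefore at most
$$\frac1{Mt}\int\sum_is_i(\tau)\,d\tau\le\frac{\log p}t.\qquad∎$$

**Lemma 5.** *With $\tilde O(p)$ bits, the parties can estimate $F$ at all grid points between $\lambda$ and $\nu$. Each estimate has error at most $M/\sqrt p$ with probability at least $1-p^{-3}$.*

*Proof.* Let the points be $\mu_1<\dots<\mu_N$. For one sample and one budget $t$, run a binary search. Start with $L=0$ and $U=N+1$. While $U>L+1$, apply Algorithm 1 at index $\lfloor(L+U)/2\rfloor$. Move $L$ to this index if the test accepts, and move $U$ to it otherwise. The search uses $O(t\log^2p)$ bits.

Fix $k$. Let $Y_t$ indicate that the final $L$ is at least $k$, and let $Y$ indicate that the sample is open at $\mu_k$. By monotonicity, $Y_t\le Y$.

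Suppose that $Y=1$ and $Y_t=0$. Then every test above $k$ rejected, and so did some test at an index at most $k$. Let $k'\le k$ be the index of the first rejection of the second kind. The sample is open at $\mu_{k'}$.

Before this test, the search agreed with the search that accepts exactly at the indices up to $k$. That search visits a fixed set of at most $\lceil\log(N+1)\rceil$ indices, and $k'$ is one of them. Lemma 4 now gives
$$\Pr[Y_t\ne Y]\le\Lambda/t,\qquad\text{where }\Lambda=\lceil\log(N+1)\rceil\log p.$$

Let $J=\lceil\log p\rceil$. Then
$$Y=Y_1+\sum_{j=1}^J\big(Y_{2^j}-Y_{2^{j-1}}\big).$$
Count $Y_1$ as term 0. Term $j$ has second moment at most $3\Lambda/2^j$. Estimate its mean from $\lceil12(J+1)\Lambda p/2^j\rceil$ fresh samples, running both searches of the term on each sample.

The sum of these estimates has mean $\mathbb EY$ and variance at most $1/(4p)$. By Chebyshev's inequality, its error exceeds $1/\sqrt p$ with probability at most $1/4$. Take the median of $O(\log p)$ repetitions and apply (5).

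Each term uses $\tilde O(p)$ bits. The searches do not depend on $k$, so the same messages serve all $N$ points. ∎

We can now give the protocol. Put $h=\min\{1,\ p^{1/4}\sqrt\varepsilon\}$.

**Algorithm 2**

*Step 1.* Start with the whole grid as one range. For every range $[\lambda,\nu]$, compute $T_\lambda$ and $T_\nu$. Split the range at its middle grid point if it has an interior grid point and either $\nu>(1+h)\lambda$ or $c(T_\lambda)>(1+h)c(T_\nu)$. Continue until no range can be split.

*Step 2.* Apply Lemma 5 to each final range that has an interior grid point and satisfies $\lambda c(T_\nu)\le1$.

*Step 3.* Among the endpoints of all ranges and the points treated in Step 2, choose $\mu$ with the least computed value of $\Phi$. Compute $T_\mu$ and output it.

The splitting in Step 1 has depth $O(\log p)$. The ranges at one depth have disjoint interiors. Both $\mu$ and $c(T_\mu)$ are monotone and vary by a factor $p^{O(1)}$, so only $O(h^{-1}\log p)$ ranges are split at each depth. There are thus $\tilde O(1/h)$ ranges, each using $\tilde O(p)$ bits. The total is
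$$\tilde O(p/h)=\tilde O\big(p+p^{3/4}\varepsilon^{-1/2}\big).$$

For a range treated in Step 2, the inequality $f_\lambda(T_\lambda)\le f_\lambda(T_\nu)$ gives
$$M\le(\nu-\lambda)\big(c(T_\lambda)-c(T_\nu)\big)\le h^2\lambda c(T_\nu)\le h^2.$$
The grid has $o(p^3)$ points. So with probability $1-o(1)$, all estimates have error at most $h^2/\sqrt p\le\varepsilon$.

The point $\mu^\circ$ is among those compared in Step 3. Indeed, if it is not an endpoint, then $\lambda<\mu^*\le\mu^\circ<\nu$ for some final range. Since $T^*$ is a minimum tree at $\mu^*$, we have $\lambda c(T_\nu)\le\mu^*c(T^*)=1$. Hence Step 2 treats this range.

By (1) and (2), the output satisfies
$$\ln w(T_\mu)\le\Phi(\mu)\le\Phi(\mu^\circ)+2\varepsilon\le\ln w^*+5\varepsilon/2.$$
Running Algorithm 2 with $\varepsilon/5$ in place of $\varepsilon$ therefore gives an $\varepsilon$-optimal tree. When it is cheaper, Alice instead sends all her edges in $O(q\log p)$ bits. This completes the proof of Theorem 1.

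## References

[1] A. Abboud and V. Vassilevska Williams, Popular conjectures imply strong lower bounds for dynamic problems, *Proc. FOCS* (2014).

[2] B. Barak, M. Braverman, X. Chen and A. Rao, How to compress interactive communication, *SIAM J. Comput.* 42 (2013).

[3] A. Chakrabarti and O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, *SIAM J. Comput.* 41 (2012).

[4] R. Chandrasekaran, Y.P. Aneja and K.P.K. Nair, Minimal cost-reliability ratio spanning tree, *Ann. Discrete Math.* 11 (1981).

[5] Y.-C. Chang and L.-H. Hsu, On minimal cost-reliability ratio spanning trees and related problems, *Oper. Res. Lett.* 19 (1996).

[6] B. Chazelle, R. Rubinfeld and L. Trevisan, Approximating the minimum spanning tree weight in sublinear time, *SIAM J. Comput.* 34 (2005).

[7] Y. Chen, S. Khanna and Z. Tan, Sublinear algorithms and lower bounds for estimating MST and TSP cost in general metrics, arXiv:2203.14798.

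[8] D. Eppstein, A stronger lower bound on parametric minimum spanning trees, arXiv:2105.05371.

[9] D. Fernández-Baca, G. Slutzki and D. Eppstein, Using sparsification for parametric minimum spanning tree problems, *Nordic J. Comput.* 3 (1996).

[10] M.B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* 56 (2008).

[11] M. Göös, T.S. Jayram, T. Pitassi and T. Watson, Randomized communication versus partition number, *ACM Trans. Comput. Theory* 10 (2018).

[12] R. Hassin and A. Tamir, Maximizing classes of two-parameter objectives over matroids, *Math. Oper. Res.* 14 (1989).

[13] J. Holm, K. de Lichtenberg and M. Thorup, Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity, *J. ACM* 48 (2001).

[14] N. Katoh, A fully polynomial time approximation scheme for minimum cost-reliability ratio problems, *Discrete Appl. Math.* 35 (1992).

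[15] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[16] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* 48 (1992).

[17] A.A. Sherstov, The communication complexity of gap Hamming distance, *Theory Comput.* 8 (2012) 197–208.

[18] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoret. Comput. Sci.* 348 (2005).
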